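\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\title{The Primes Seen by the Persistent Homology of Bingham Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\coker}{coker}

\begin{document}

\maketitle

\begin{abstract}
The Betti barcodes of a probability density may change with the
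characteristic of the coefficient field. We ask which characteristics
matter for the standard distributions on orthonormal $k$-frames in
$\R^n$. For the matrix Bingham family there is a sharp threshold. No
prime matters when $k=1$, only the prime $2$ matters when
$2\le k\le5$, and every prime matters when $k\ge6$. In the last case
the prime $\ell$ already appears for $n=k+O(\log\ell)$, on an open set
of parameters. For the matrix von Mises--Fisher family, no odd prime
ever matters.
\end{abstract}

\section{Introduction}

The sublevel sets of a probability density filter the sample space,
and the persistent homology of this \emph{Morse filtration} describes
the shape of the distribution. P.~Bubenik and P.~T.~Kim \cite{BK}
computed its barcodes for several classical families of directional
statistics. On spheres, and in particular for the Bingham
distribution, their answers are the same over every field. Their last
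example is different: the barcodes of the matrix von Mises distribution
on $SO(3)$ change in characteristic two.

Call a prime $\ell$ \emph{visible} to a density if its Morse barcodes
over $\Z/\ell$ and over $\Q$ differ in some degree. Our purpose is to
find out which primes are visible to the classical families, once
spheres and $SO(3)$ are replaced by the Stiefel manifolds $V_k(\R^n)$
that generalize them both.

There are good reasons to expect only the prime $2$. The homology of
$V_k(\R^n)$ has no odd torsion. The critical manifolds of a generic
matrix Bingham density are copies of $O(k)$, which have none either.
Moreover, this density is pulled back from a Grassmannian, where no odd
prime is visible to it (Remark~\ref{rem:grass}). The expectation turns
out to be correct for frames of up to five vectors, and wrong from six
on.

\begin{thm}\label{thm:main}
Let $f_A(X)=c(A)\exp\{\tr X^tAX\}$ be the matrix Bingham density on
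$V_k(\R^n)$, where $A$ is a symmetric $n\times n$ matrix.
\begin{enumerate}
\item[(a)] If $k\le5$, then for every $n$ and $A$ the Morse barcodes of
$f_A$ are the same over all fields of characteristic other than $2$.
\item[(b)] Let $k\ge6$, let $q$ be an odd positive integer, and let
\[
n\ \ge\ k+36\log_2q+330 .
\]
Then for all $A$ in a nonempty open set, the integral relative homology
of some pair of sublevel sets of $f_A$ has an element of order $q$. In
particular, every prime factor of $q$ is visible to $f_A$.
\end{enumerate}
\end{thm}

The prime $2$ is visible for every $k\ge2$, since
$V_k(\R^{k+1})=SO(k+1)$ has first homology group $\Z/2$. It is not
visible for $k=1$. So, as $n$ and $A$ vary, the set of visible primes is
\[
\emptyset\ \text{ for }k=1,\qquad \{2\}\ \text{ for }2\le k\le5,\qquad
\{\text{all primes}\}\ \text{ for }k\ge6 .
\]
On $V_6(\R^n)$, every odd prime up to a bound exponential in $n$ is
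visible for some $A$. A small explicit case is the prime $3$ on
$V_6(\R^{16})$ (Example~\ref{eg:three}). To complete the picture, we
deduce from classical cell structures that no odd prime is visible to a
matrix von Mises--Fisher density on any $V_k(\R^n)$ or $SO(n)$.

The dependence of barcodes on the field has been studied for general
filtrations. I.~Obayashi and M.~Yoshiwaki \cite{OY} showed that it is
equivalent to torsion in the relative homology of the filtration. They
constructed examples, as did J.~Perea and J.~Harer \cite{PH}, and
J.-D.~Boissonnat and C.~Maria \cite{BM} gave an algorithm treating many
fields at once. We know of no earlier occurrence of an odd prime for
the families considered here.

Several of our tools are borrowed. The cellular chains of real
Grassmannians go back to C.~Ehresmann \cite{Eh}, and their relation to
Morse theory is developed in \cite{Ko}. Organizing these chains by sign
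characters is a standard device; compare \cite{CS}. Away from $2$, real
Schubert calculus is known to be a doubled form of the complex one
\cite{Ma}, and Lemma~\ref{lem:pieri} is a version of this for locally
closed unions of cells. Finally, our torsion comes from multiplication
by $x+y+z$ in a monomial algebra. The dependence of that map on the
characteristic is familiar from the study of the weak Lefschetz
property \cite{CN,LZ}.

The paper is arranged as follows. Section~\ref{sec:background} fixes
the statistical and topological notation. In Section~\ref{sec:filt} we
split the Morse filtration into pieces whose cohomology can be written
down. Theorem~\ref{thm:main} is proved in Section~\ref{sec:bingham}.
Section~\ref{sec:fisher} treats the matrix von Mises--Fisher family.

\section{Background and notation}\label{sec:background}

\subsection{Statistics}

For $1\le k\le n$, let $V=V_k(\R^n)$ be the manifold of real
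$n\times k$ matrices $X$ with $X^tX=I$. The \emph{matrix Bingham} and
\emph{matrix von Mises--Fisher} densities \cite{Ch}, with respect to
the invariant measure, are
\[
c(A)\exp\{\tr X^tAX\}\qquad\text{and}\qquad c(F)\exp\{\tr F^tX\}.
\]
Here $A$ is symmetric, $F$ is an $n\times k$ matrix, and $c(\cdot)$
denotes a normalizing constant.

An increasing change of the filtration parameter affects the barcodes
over all fields in the same way. So we may filter by the exponent
instead of the density. Until Section~\ref{sec:fisher} we write
\[
h(X)=\tr X^tAX,\qquad V_{\le t}=\{X\in V\mid h(X)\le t\},
\]
and choose coordinates in which $A=\diag(a_1,\dots,a_n)$ with
$a_1\le\dots\le a_n$.

The \v{C}ech filtration of \cite{BK} has, in positive degrees, the
homology of the superlevel sets. Replacing $A$ by $-A$, or $F$ by $-F$,
transfers our results to those barcodes.

\subsection{Topology}

Put $R=\Z[\frac12]$ and $[n]=\{1,\dots,n\}$. Unless stated otherwise,
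coefficients lie in $R$ or in a field $\F$ of characteristic other than
$2$.

Let $G=V/O(k)=\Gr_k(\R^n)$, and let $\tG=V/SO(k)$ be its double cover
by oriented planes. For a $k$-element set $S\subset[n]$, the
\emph{Schubert cell} $C_S\subset G$ consists of the planes with a basis
\begin{equation}\label{eq:echelon}
v_i=\ee_i+\sum_{j<i,\ j\notin S}x_{ij}\,\ee_j\qquad(i\in S).
\end{equation}
The $x_{ij}$ are coordinates on $C_S$, which has dimension
$d(S)=\sum_{i\in S}i-\binom{k+1}2$. These cells form a CW structure
\cite[\S6]{MS}. Put $c_i(S)=|S\cap[i]|$, and write $S\le S'$ if
$c_i(S)\ge c_i(S')$ for all $i$. The closure of $C_{S'}$ is the union
of the $C_S$ with $S\le S'$.

A set $Q$ of $k$-subsets is \emph{convex} if it contains the interval
$[S,S']$ whenever it contains $S$ and $S'$. Let $G_Q$ be the union of
the corresponding cells, and let $\tG_Q$ and $V_Q$ be its preimages. A
convex set is a difference $I\setminus I'$ of downward closed sets
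$I'\subset I$. Then $H^*_c(V_Q)=H^*(V_I,V_{I'})$, and similarly for
$\tG$. The groups $H^*_c(\tG_Q)$ are computed by the cellular cochains
on the cells over $Q$.

\begin{lemma}\label{lem:blocks}
Partition $[n]$ into consecutive blocks $B_l$, and let $Q$ consist of
the sets having a prescribed number $k_l$ of elements in each $B_l$.
Then $G_Q$ is a vector bundle over $Y=\prod_l\Gr_{k_l}(\R^{B_l})$. Its
tautological bundle is isomorphic to the pullback of the sum of the
tautological bundles of the factors.
\end{lemma}

\begin{proof}
For $W\in G_Q$, intersect $W$ with the span of the blocks up to $B_l$,
and project the result to $\R^{B_l}$. This gives a $k_l$-plane $W_l$.
The planes with given $(W_l)$ are the graphs of the linear maps that
send each $W_l$ into $\bigoplus_{l'<l}W_{l'}^\perp$, where complements
are taken within blocks. Both claims follow.
\end{proof}

We write $p_i$ and $e$ for the Pontryagin and Euler classes of the
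tautological bundle on $\tG$. The deck transformation fixes $p_i$ and
negates $e$. By \cite[Theorem 15.9]{MS}, $H^*(BSO(2m+1))$ is the
polynomial ring on $p_1,\dots,p_m$, and $H^*(BSO(2m))$ is the
polynomial ring on $p_1,\dots,p_{m-1},e$, with $p_m=e^2$.

\section{Filtrations and persistent homology}\label{sec:filt}

\subsection{Barcodes and relative homology}

All filtrations $\{\M_t\}$ below have finite barcodes, with bars of the
form $[b,d)$, $d\le\infty$. By the exact sequence of a pair,
\begin{equation}\label{eq:rel}
\begin{split}
\dim H_i(\M_t,\M_s)={}&\#\{\text{Betti--}i\text{ bars with }s<b\le t<d\}\\
&+\#\{\text{Betti--}(i-1)\text{ bars with }b\le s<d\le t\}.
\end{split}
\end{equation}
Together with the universal coefficient theorem, this shows that
$\ell$-torsion in $H_*(\M_t,\M_s;\Z)$ makes $\ell$ visible; compare
\cite{OY}. In the other direction, short bars can be recovered from
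pairs of nearby levels.

\begin{lemma}\label{lem:short}
Let $0<\delta\le\infty$, and suppose that all bars have length at most
$\delta$. Then the barcodes are determined by $\delta$ and the numbers
$\dim H_i(\M_t,\M_s)$ with $0<t-s\le\delta$. The same holds for any
direct summand of the homology that is compatible with the exact
sequences of pairs.
\end{lemma}

\begin{proof}
Let $n_i(x)$ count the Betti--$i$ bars starting at $x$ together with
the Betti--$(i-1)$ bars ending at $x$. It equals
$\dim H_i(\M_x,\M_{x-\eta})$ for small $\eta>0$. Let $N_i(s,t)$ count
the Betti--$i$ bars with $s<b<d\le t$. Then \eqref{eq:rel} reads
\[
\dim H_i(\M_t,\M_s)=\sum_{s<x\le t}n_i(x)-N_i(s,t)-N_{i-1}(s,t).
\]
By induction on $i$ we recover $N_i(s,t)$ for $t-s\le\delta$.
Inclusion--exclusion then gives all bars of length less than $\delta$.

The remaining bars have the form $[x,x+\delta)$. Let $m_i(x)$ be their
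multiplicities. Removing the known bars from $n_i(x)$ leaves
$m_i(x)+m_{i-1}(x-\delta)$, where the second term is absent if
$\delta=\infty$. Another induction on $i$ gives $m_i(x)$.
\end{proof}

\subsection{The Morse filtration}

\begin{lemma}\label{lem:flow}
Let $g$ be a polynomial on a compact semialgebraic set, and let
$\phi_\tau$ be a flow on this set along which $g$ does not increase.
Suppose that $K=\{x\mid\lim_{\tau\to\infty}g(\phi_{-\tau}x)\le t\}$ is
semialgebraic. Then the inclusion of $K$ in $\{g\le t\}$ induces an
isomorphism on integral homology.
\end{lemma}

\begin{proof}
For $\tau\ge0$, the compact sets $\phi_\tau\{g\le t\}$ decrease to $K$.
The inclusion of each of them in $\{g\le t\}$ is a homotopy
equivalence, since its composite with the homeomorphism $\phi_\tau$ is
homotopic to the identity. By continuity of \v{C}ech cohomology, the
inclusion of $K$ is an isomorphism on \v{C}ech cohomology. Compact
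semialgebraic sets are finite polyhedra, so the claim follows.
\end{proof}

Put $a(S)=\sum_{i\in S}a_i$. Summation by parts gives
\begin{equation}\label{eq:parts}
a(S')-a(S)=\sum_{i<n}(a_{i+1}-a_i)\bigl(c_i(S)-c_i(S')\bigr).
\end{equation}
Hence $I(t)=\{S\mid a(S)\le t\}$ is downward closed.

\begin{lemma}\label{lem:cells}
The inclusion $V_{I(t)}\subset V_{\le t}$ induces an isomorphism on
integral homology.
\end{lemma}

\begin{proof}
Let $\phi_\tau X$ be the Gram--Schmidt orthonormalization of
$\exp(-\tau A)X$. This is a flow on $V$. With $P=XX^t$ we have
$h=\tr AP$, and its derivative along the flow is
$-2\|(I-P)AP\|^2\le0$. Suppose that $X$ spans the plane
\eqref{eq:echelon}. As $\tau\to\infty$, the vector
$\exp(\tau(A-a_iI))v_i$ converges to an eigenvector with eigenvalue
$a_i$ whose last nonzero coordinate is the $i$-th. These limits are
independent, so $h(\phi_{-\tau}X)\to a(S)$. Now apply
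Lemma~\ref{lem:flow}.
\end{proof}

For $k=1$ the sets $V_{I(t)}$ are empty or nested equatorial spheres,
so the barcodes do not depend on the field at all, in agreement with
\cite{BK}.

\subsection{Sign changes}

Let $\rho_i$ be the reflection of $\R^n$ that negates $\ee_i$, and put
$\rho_{n+1}=1$. These commuting involutions preserve $h$, the Schubert
cells and the characteristic classes. Since $2$ is invertible, they
split all our chain complexes and homology groups into simultaneous
eigenspaces.

\begin{defn}
For $D\subset[n]$, the part of \emph{type $D$}, indicated by a
subscript $D$, is the summand on which $\rho_i\rho_{i+1}$ acts as $-1$
for $i\in D$ and as $+1$ for the other $i\in[n]$. Put
\[
\delta_D=\min\{a_{i+1}-a_i\mid i\in D,\ i<n\},\qquad\min\emptyset=\infty .
\]
\end{defn}

\begin{lemma}\label{lem:length}
Every bar of $H_*(V_{\le t};\F)_D$ has length at most $\delta_D$. In
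particular this summand vanishes if $\delta_D=0$.
\end{lemma}

\begin{proof}
Let $i\in D$ with $i<n$. Rotations in the plane of $\ee_i$ and
$\ee_{i+1}$ join the identity to $\rho_i\rho_{i+1}$. They change only
two diagonal entries of $XX^t$. These entries stay in $[0,1]$ and keep
their sum, so $h$ changes by at most $\delta=a_{i+1}-a_i$. Thus the
inclusion $\iota:V_{\le t}\to V_{\le t+\delta}$ is homotopic to
$\iota\rho_i\rho_{i+1}$. On the part of type $D$ this gives
$\iota_*=-\iota_*$, and so $\iota_*=0$.
\end{proof}

Over $C_S$ lie two cells of $\tG$. Orient both by the coordinates
$x_{ij}$. The sum and difference of their dual cochains are
eigenvectors of the deck transformation. We call them $[S,\epsilon]$,
where $\epsilon\in\{0,1\}$ and the eigenvalue is $(-1)^\epsilon$. An
\emph{$\epsilon$-pair} is a set $\{i,i+1\}$ with $i\in[n]$ and
$i+k+\epsilon$ odd. The $\epsilon$-pairs are disjoint, and they cover
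$[n]$ except possibly for the element $1$.

\begin{lemma}\label{lem:type}
The cochain $[S,\epsilon]$ has type
\[
D=\{\,i\mid\{i,i+1\}\text{ is an $\epsilon$-pair containing exactly one element of }S\,\}.
\]
\end{lemma}

\begin{proof}
If $i\notin S$, then $\rho_i$ negates the $k-c_i(S)$ coordinates
$x_{li}$ and preserves each of the two cells. If $i\in S$, then it
negates the $i-c_i(S)$ coordinates $x_{ij}$ and exchanges the two
cells. So $\rho_i$ acts by $(-1)^{\chi_i}$, where
\[
\chi_i\equiv k+c_i(S)+1_S(i)\,(i+k+\epsilon)\pmod2 .
\]
This is also valid for $i=n+1$. Adding consecutive values gives
$\chi_i+\chi_{i+1}\equiv(i+k+\epsilon)\bigl(1_S(i)+1_S(i+1)\bigr)$.
\end{proof}

\subsection{The cohomology of a piece}

\begin{defn}
A \emph{$D$-piece} is a convex set $Q$ on which $c_i$ is constant for
each $i\in D$. For such $Q$ we put $M(Q)=H^*_c(\tG_Q;R)_D$.
\end{defn}

\begin{lemma}\label{lem:basis}
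Let $Q$ be a $D$-piece. There is a set $Z\subset[n]$ such that every
cochain $[S,\epsilon]$ of type $D$ with $S\in Q$ satisfies
\[
S=Z\sqcup\{u_1,u_1+1\}\sqcup\dots\sqcup\{u_j,u_j+1\},\qquad u_1<\dots<u_j,
\]
where $j=\frac12(k-|Z|)$ and the pairs are $\epsilon$-pairs. These
cochains are cocycles, their degrees all have the same parity, and
their classes $b_u$, indexed by $u=(u_1,\dots,u_j)$, form a basis of
$M(Q)$.
\end{lemma}

\begin{proof}
First fix $\epsilon$. By Lemma~\ref{lem:type}, $S$ is made of whole
$\epsilon$-pairs, one element of $\{i,i+1\}$ for each $i\in D$, and
possibly an unpaired element $1$. The parity of $k-|D|$ decides whether
this last element is present. It follows that the parity of
$c_{i-1}(S)$ is fixed for each $i\in D$, so the constant $c_i$ decides
which of $i$ and $i+1$ lies in $S$. Thus the set $Z$ of elements
outside the whole pairs does not depend on $S$.

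If $D\neq\emptyset$, then $D$ determines $\epsilon$. If $D=\emptyset$
and $k$ is odd, then $Z=\{1\}$ and $\epsilon=0$. If $D=\emptyset$ and
$k$ is even, then $Z=\emptyset$ for both values of $\epsilon$. In all
cases $d(S)-2\sum_lu_l$ is constant. So the cochains of type $D$ lie in
degrees of one parity, and the coboundary vanishes on them.
\end{proof}

The order on these sets $S$ is the coordinatewise order on the indices
$u$. Also, the number of whole pairs to the left of each $i\in D$ is
constant on $Q$. Hence, for two basis elements $b_u$ and $b_{u'}$,
\begin{equation}\label{eq:nowall}
\text{no element of $D$ lies between $u_l$ and $u'_l$.}
\end{equation}

In the next lemma, $\doteq$ means equality after multiplying each term
by a suitable unit of $R$. A term whose index does not belong to a
basis element is read as zero.

\begin{lemma}\label{lem:pieri}
The characteristic classes act on $M(Q)$ as follows.
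\begin{enumerate}
\item[(a)] $p_1b_u\doteq\sum_lb_{(u_1,\dots,u_l+2,\dots,u_j)}$.
\item[(b)] If $j\le1$, then $p_2$ acts as zero. If $j=2$, then
$p_2b_u\doteq b_{u+(2,2)}$.
\item[(c)] Let $k\in\{2,4\}$. If $D\ne\emptyset$, then $e$ acts as
zero. If $D=\emptyset$, then $eb_u\doteq b_{u+(1,\dots,1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_u$ and $b_{u'}$ correspond to $[S,\epsilon]$ and
$[S',\epsilon']$. Let $\zeta$ be one of the three classes, of degree
$d(S')-d(S)$. We compute the coefficient of $b_{u'}$ in $\zeta b_u$.
The cells over $\{S''\in Q\mid S''\ge S\}$ form an open subset of
$\tG_Q$, and extension by zero commutes with $\zeta$. So the
coefficient vanishes unless $S\le S'$. In that case the cells over the
interval $[S,S']$ are closed in this open subset, and by restriction we
may assume that $Q=[S,S']$.

Pontryagin classes preserve $\epsilon$, and $e$ changes it. The latter
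is impossible in type $D\ne\emptyset$, which proves the first claim of
(c). Comparing degrees and parities leaves the following possibilities.
By \eqref{eq:nowall}, each interval has the form in
Lemma~\ref{lem:blocks}, with one or two blocks containing the moving
pairs and with singleton blocks elsewhere.
\[
\begin{array}{c|l|l}
\zeta&u'-u&Y\\ \hline
p_1&\text{one entry }2&\Gr_2(\R^4)\\
p_2&\text{one entry }4&\Gr_2(\R^6)\\
p_2&(2,2)&\Gr_2(\R^4)^2\text{ or }\Gr_4(\R^6)\\
e&(1)&\Gr_2(\R^3)\\
e&(1,1)&\Gr_2(\R^3)^2\text{ or }\Gr_4(\R^5)
\end{array}
\]
The second alternatives occur when the two pairs are adjacent. In the
second row, the tautological bundle is the sum of a plane bundle and a
trivial bundle, so $p_2=0$.

Consider the other rows. By the Thom isomorphism, the
$(-1)^\epsilon$-eigenspace of $H^*_c(\tG_Q)$ is, up to a shift,
$H^*(Y;L_\epsilon)$. Here $L_\epsilon$ is a local system of rank one
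with monodromy $\pm1$, and the identification respects multiplication
by $\zeta$. The class $b_u$ freely generates $H^0(Y;L_\epsilon)$, so
$L_\epsilon$ is trivial. The class $b_{u'}$ freely generates the top
cohomology of $L_{\epsilon'}$, so $L_{\epsilon'}$ is the orientation
system. The product $\widetilde Y$ of the oriented Grassmannians covers
$Y$ with degree $2$ or $4$. Therefore our coefficient is a unit times
$\langle\zeta,[\widetilde Y]\rangle$.

The oriented planes in $\R^{m+2}$ form a complex quadric of dimension
$m$. The Euler class $\xi$ of its plane bundle is the hyperplane class
up to sign, so $\xi^m$ evaluates to $\pm2$. This gives $p_1=\xi^2=\pm2$
for $\Gr_2(\R^4)$, and $p_2=\pm4$ for its square. For $\Gr_4(\R^6)$, the
total Pontryagin class is $(1+\xi^2)^{-1}$, with $\xi$ the Euler class
of the orthogonal complement, so $p_2=\xi^4=\pm2$. In the last two rows
we obtain, up to sign, the Euler characteristics of $S^2$,
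$S^2\times S^2$ and $S^4$. All these numbers are units of $R$.
\end{proof}

\section{Barcodes of the matrix Bingham density}\label{sec:bingham}

The threshold in Theorem~\ref{thm:main} comes from the number $j$ of
movable pairs in Lemma~\ref{lem:basis}. With two pairs, the matrices
that we need are supported on paths. Three pairs, which require
$k\ge6$, are enough to produce any odd torsion order.

\subsection{Frames of at most five vectors}

\begin{prop}\label{prop:piece}
Let $k\le5$ and let $Q$ be a $D$-piece. Then $\dim H^i_c(V_Q;\F)_D$ is
the same for all fields $\F$ of characteristic other than $2$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:basis}, $H^*_c(\tG_Q;\F)_D$ is $M=M(Q)\otimes\F$. We
use Gysin sequences. They split by type, because the $\rho_i$ act by
bundle maps.

For $k=1$ we have $V=\tG$. For $k=2$ and $k=3$, the fibre of $V\to\tG$
has the $\F$-cohomology of $S^1$ and $S^3$, and the Gysin map is a
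nonzero multiple of $e$ and $p_1$, respectively. Here $j\le1$, so $M$
has at most one basis element in each degree. By
Lemma~\ref{lem:pieri}, the ranks of the Gysin maps do not depend on
$\F$.

For $k=4$ and $k=5$, factor the projection as
\[
V\longrightarrow V/SO(3)\longrightarrow\tG .
\]
The fibre of the second map is $S^3$ or $V_2(\R^5)$, and the latter has
the $\F$-cohomology of $S^7$. The universal Gysin class generates the
kernel of $H^*(BSO(k))\to H^*(BSO(3))$. Up to a nonzero scalar it is
therefore $\zeta=e$ for $k=4$, and $\zeta=p_2$ for $k=5$. Since $M$
lies in degrees of one parity and the fibre has odd dimension, the
Gysin sequence splits by parity:
\[
H^*_c(V_Q/SO(3);\F)_D\ \cong\ \coker(\zeta|M)\oplus\ker(\zeta|M).
\]
This is an isomorphism of $\F[p_1]$-modules, with the second summand
shifted in degree. The Gysin map of $V\to V/SO(3)$ is a nonzero
multiple of $p_1$. So it suffices to show that $\coker\zeta$ and
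$\ker\zeta$ have graded dimensions independent of $\F$, and that the
same is true of the ranks of $p_1$ on them.

If $j\le1$, then $\zeta$ acts as zero by Lemma~\ref{lem:pieri}; note
that for $k=4$ this case forces $D\ne\emptyset$. We conclude as for
$k=3$.

Let $j=2$. Then $\zeta b_u\doteq b_{u+(\theta,\theta)}$, with
$\theta=1$ for $k=4$ and $\theta=2$ for $k=5$. Group the basis by the
value of $w=u_2-u_1$. By convexity and \eqref{eq:nowall}, each nonempty
group is a single unbroken string $u,\ u+(\theta,\theta),\ \dots$. The
first elements of the strings give a basis of $\coker\zeta$, and the
last elements give a basis of $\ker\zeta$. Each of these bases is thus
indexed by distinct values of $w$.

By Lemma~\ref{lem:pieri}(a), the matrix of $p_1$ in either basis is the
reduction of a fixed matrix over $R$ whose entries are zero or units.
An entry in position $(w,w')$ is nonzero only if $|w-w'|=2$. The
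bipartite graph of nonzero entries is therefore a union of paths. A
forest has at most one perfect matching, so the expansion of any minor
has at most one nonzero term. Every minor is thus zero or a unit, and
the rank in each degree does not depend on $\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The barcodes are the unions of the barcodes of the parts of type $D$,
so fix $D$. By Lemmas~\ref{lem:length} and~\ref{lem:short}, it suffices
to show that $\dim H_i(V_{\le t},V_{\le s};\F)_D$ does not depend on
$\F$ when $0<t-s\le\delta_D$. By Lemma~\ref{lem:cells}, this number
equals $\dim H^i_c(V_Q;\F)_D$ for the convex set
$Q=\{S\mid s<a(S)\le t\}$.

If $S\le S'$ lie in $Q$, then $a(S')-a(S)<\delta_D$. All terms in
\eqref{eq:parts} are nonnegative, and $c_n$ is constant, so
$c_i(S)=c_i(S')$ for all $i\in D$. Partitioning $Q$ by the values
$(c_i)_{i\in D}$ therefore gives $D$-pieces with no order relations
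between them. The corresponding subsets of $V_Q$ are open and closed,
and Proposition~\ref{prop:piece} applies to each.
\end{proof}

\begin{rem}\label{rem:grass}
Regard $h$ as a function on $G$. The same reduction applies, and the
cohomology of a $D$-piece in type $D$ is now the part of $M(Q)$ with
$\epsilon=0$, which is free. So on the Grassmannian no odd prime is
visible, whatever the value of $k$.
\end{rem}

\subsection{A monomial algebra with prescribed torsion}

The filtration value of a cell is a sum over its elements. So we need
monomials that can be selected by a sum of three separate functions of
the exponents.

\begin{lemma}\label{lem:algebra}
Let $q$ be an odd positive integer. There are an integer
$N\le6\log_2q+55$ and a set $E$ of monomials of degree $N$ in $x,y,z$
with the following properties.
\begin{enumerate}
\item[(a)] The degree $N$ part $T$ of $R[x,y,z]/(x+y+z,E)$ is
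isomorphic to $\Z/9q$.
\item[(b)] There are real numbers $\alpha_u,\beta_v,\gamma_w$, for
$0\le u,v,w\le N$, such that when $u+v+w=N$ the sum
$\alpha_u+\beta_v+\gamma_w$ is positive if $x^uy^vz^w\in E$ and
negative otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the least positive multiple of $6$ for which the integer
$r=(2^m-1)/9$ satisfies $2r\ge q$. Then $2^{m-6}<8q$, so
$m<\log_2q+9$. The $2^m=9r+1$ sums $\sum_{i=0}^{m-1}d_i(-2)^i$ with
$d_i\in\{0,1\}$ are distinct and lie in $[-6r,3r]$. They therefore
include every integer in this interval. Choose the digits so that the
sum is $q+r$.

Put $\lambda_i=1+d_i$, and define
\[
\nu_0=0,\qquad\kappa_i=\nu_i+2\lambda_i,\qquad
\nu_{i+1}=\nu_i+3\lambda_i,\qquad N=\nu_m+1 .
\]
Thus $N\le6m+1\le6\log_2q+55$. Let $E$ consist of $x^N$, $y^N$ and the
monomials
\begin{align*}
x^uy^{N-1-u}z&\qquad\text{for }u\in\{\nu_0,\dots,\nu_m\},\\
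x^uy^{N-3-u}z^3&\qquad\text{for }0\le u\le N-3\text{ with }
u+1\notin\{\kappa_0,\dots,\kappa_{m-1}\}.
\end{align*}

(a) After substituting $z=-x-y$, the forms of degree $N$ have the basis
$g_u=(-1)^ux^uy^{N-u}$, $0\le u\le N$. Up to sign, $x^uy^{N-u-w}z^w$
becomes the $w$-th forward difference of $g$ at $u$. Put
$g'_u=g_{u+1}-g_u$. The relations $g_0=g_N=0$ leave the generators
$g'_0,\dots,g'_{N-1}$, subject to $\sum_ug'_u=0$. The other relations
say that $g'$ vanishes at each $\nu_i$ and is piecewise linear, with
corners allowed only at the $\kappa_i$.

Let $\mu_i$ be the slope of $g'$ at $\nu_i$, for $0\le i\le m$. Leaving
aside the sum relation, we get the module generated by the $\mu_i$ with
relations $2\lambda_i\mu_i+\lambda_i\mu_{i+1}=0$. Since $\lambda_i$ is
a unit, this module is free on $\mu_0$, and $\mu_i=(-2)^i\mu_0$. On
$[\nu_i,\nu_{i+1}]$ the function $g'$ is a tent with base $3\lambda_i$
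and height $2\lambda_i\mu_i$. Its values there add up to
$3\lambda_i^2\mu_i=(3+9d_i)\mu_i$. Hence $\sum_ug'_u$ is $\mu_0$ times
\[
\sum_{i=0}^{m-1}(3+9d_i)(-2)^i=(1-2^m)+9(q+r)=9q .
\]
So $T\cong R/9qR=\Z/9q$.

(b) Take two copies of $\{0,\dots,N-1\}$, and join $u$ in the first to
$v$ in the second when $u+v\in\{N-1,N-3\}$. This graph is a union of
paths. We can therefore choose $\alpha_u$ and $\beta_v$, for $u,v<N$,
so that $\alpha_u+\beta_v$ has any prescribed value on each edge. With
$\gamma_1=\gamma_3=0$, this settles the monomials with $w\in\{1,3\}$.
Choose the other $\gamma_w$ so negative that the sum is negative for
all remaining monomials with $u,v<N$. Finally, $\alpha_N$ and $\beta_N$
occur only for $x^N$ and $y^N$, and we take them large.
\end{proof}

\subsection{Frames of six or more vectors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $N$, $E$, $\alpha$, $\beta$ and $\gamma$ from
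Lemma~\ref{lem:algebra}. By hypothesis $n\ge k+6N$. Partition $[n]$
into consecutive blocks $B_0,\dots,B_4$, possibly empty, with
\[
|B_0|=k-6,\qquad|B_1|=|B_2|=|B_3|=2(N+1).
\]
Let $Q_0$ consist of the sets that contain $B_0$ and two elements of
each of $B_1$, $B_2$ and $B_3$. It is convex. We work in type
$D=\emptyset$, for which every convex set is a piece.

We first describe $M(Q_0)$. Each of $B_1,B_2,B_3$ is a union of $N+1$
consecutive $0$-pairs, which we number from $0$ to $N$. Let $S_{uvw}$
be the union of $B_0$ with the pairs numbered $u$, $v$ and $w$ in these
three blocks. Its dimension is $d_0+4(u+v+w)$, where $d_0=d(S_{000})$.
By Lemma~\ref{lem:type}, the basis elements with $\epsilon=0$ are
exactly the classes $b_{uvw}$ of $[S_{uvw},0]$. A basis element with
$\epsilon=1$ requires $k$ even and $1\notin S$, and hence $k=6$. Its
three pairs then start at even positions instead of odd ones. So its
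degree is $d_0+2$ modulo $4$, and it will play no role.

By Lemma~\ref{lem:blocks}, on $\tG_{Q_0}$ we have $p_1=x+y+z$, where
$x,y,z$ are the first Pontryagin classes of three plane bundles. Over
the interval $[S_{uvw},S_{u+1,v,w}]$, the second and third planes each
stay in a single Schubert cell. Hence $y$ and $z$ vanish there, and
$x=p_1$. The other two directions are similar. Computing coefficients
on intervals as in Lemma~\ref{lem:pieri}, we get
$xb_{uvw}\doteq b_{u+1,v,w}$, and likewise for $y$ and $z$. After
rescaling the basis by units, we therefore have
\begin{equation}\label{eq:monomial}
b_{uvw}=x^uy^vz^w\,b_{000}\qquad(0\le u,v,w\le N).
\end{equation}

Next we choose the parameter. Put $\omega_i=\alpha_u/2$ for both
elements $i$ of the $u$-th pair of $B_1$. Define $\omega_i$ in the same
way on $B_2$ and $B_3$, using $\beta$ and $\gamma$, and put
$\omega_i=0$ elsewhere. Choose $\eta>0$ with
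$\eta\sum_i|\omega_i|<\frac14$, let $L=kn+6$, and set
\[
a_i=i+(k+1)^lL+\eta\omega_i\qquad(i\in B_l).
\]
This sequence is strictly increasing. For $S\in Q_0$,
\[
a(S)=C+d(S)+\eta\sum_{i\in S}\omega_i ,
\]
where $C$ is a constant. Put
\[
d_*=d_0+4N,\qquad t=C+d_*,\qquad s=t-\tfrac92,\qquad
Q=\{S\mid s<a(S)\le t\}.
\]
The integer $\sum_l|S\cap B_l|(k+1)^l$ determines the numbers
$|S\cap B_l|$. So $|a(S)-t|>5$ for $S\notin Q_0$, and $Q\subset Q_0$.
All sets in $Q$ have dimension between $d_*-4$ and $d_*$. Every
$S_{uvw}$ with $u+v+w=N-1$ lies in $Q$. By Lemma~\ref{lem:algebra}(b),
one with $u+v+w=N$ lies in $Q$ if and only if $x^uy^vz^w\notin E$.

We obtain $M(Q)$ from $M(Q_0)$ by restricting to the closed subset
given by $a(S)\le t$, and then passing to the open subset given by
$a(S)>s$. The first step sets the basis elements with $a(S)>t$ equal to
zero. The second takes the submodule spanned by those with $a(S)>s$. By
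\eqref{eq:monomial} and Lemma~\ref{lem:algebra}(a),
\begin{equation}\label{eq:coker}
M(Q)^{d_*}/p_1M(Q)^{d_*-4}\ \cong\ T\ \cong\ \Z/9q .
\end{equation}

Now consider the Serre spectral sequence, over $R$, of the principal
$SO(k)$-bundle $V\to\tG$ over the pair $(\tG_{I(t)},\tG_{I(s)})$. Since
$H^*(SO(k);R)$ is free,
\[
E_2^{i,j}=H^i_c(\tG_Q)\otimes H^j(SO(k))\ \Longrightarrow\ H^{i+j}_c(V_Q).
\]
The fibre has $H^1=H^2=0$, and $H^3$ is generated by a class
transgressing to $p_1$. The columns with $i<d_*-4$ vanish. So the only
differential reaching the position $(d_*,0)$ is $d_4$, and its image is
$p_1H^{d_*-4}_c(\tG_Q)$. Consequently
\[
E_\infty^{d_*,0}=H^{d_*}_c(\tG_Q)/p_1H^{d_*-4}_c(\tG_Q).
\]
This is a submodule of $H^{d_*}_c(V_Q)$, and \eqref{eq:coker} is its
summand of type $\emptyset$. By Lemma~\ref{lem:cells} and the universal
coefficient theorem, $H_{d_*-1}(V_{\le t},V_{\le s};\Z)$ has an element
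of order $q$. By \eqref{eq:rel}, the prime factors of $q$ are visible.

Finally, increase $s$ and $t$ slightly, without changing $I(s)$ and
$I(t)$, so that neither is of the form $a(S)$. The ordered eigenvalues
of a symmetric matrix depend continuously on it. Hence $I(s)$ and
$I(t)$ are the same for all matrices near $A$, and by
Lemma~\ref{lem:cells} so is the relative homology.
\end{proof}

\begin{eg}\label{eg:three}
On $V_6(\R^{16})$, take
\[
A=\diag(1,\dots,4,\ 105,\dots,110,\ 711,\dots,716),
\]
with $s=1644.5$ and $t=1649$. The three blocks have sizes $4$, $6$ and
$6$, and $d_0=16$. The set $Q$ consists of the sets with two elements
in each block and with $24\le d(S)\le28$. The cokernel in
\eqref{eq:coker} becomes the degree $3$ part of
$R[x,y,z]/(x^2,y^3,z^3,x+y+z)$. It has generators $y^2z$ and $yz^2$,
and relations $2y^2z+yz^2$ and $y^2z+2yz^2$. Thus it is $\Z/3$, and
$H_{27}(V_{\le t},V_{\le s};\Z)$ has $3$-torsion. This is the case of a
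$1\times1\times2$ box in the correspondence between such determinants
and numbers of plane partitions \cite{LZ}.
\end{eg}

\begin{rem}
Part (b) also holds for the density proportional to
$\exp\{\tr BX^tAX\}$ on $SO(n)$, where $B$ is the projection onto the
first $k$ coordinates. Its sublevel sets are principal
$SO(n-k)$-bundles over the sets $V_{\le t}$, so Lemma~\ref{lem:cells}
lifts to them. The fibre over $\tG$ is now $SO(k)\times SO(n-k)$. Its
two generators of degree $3$ transgress to $p_1$ and $-p_1$, so
$E_\infty^{d_*,0}$ is unchanged.
\end{rem}

\begin{rem}
The dependence on the field survives estimation. Let $A$ lie in the
open set of part (b). Estimate it consistently from a sample, modulo
scalar matrices, which do not affect the density. Then the prime
factors of $q$ are visible to the fitted density with probability
tending to one.
\end{rem}

\section{Barcodes of the matrix von Mises--Fisher density}\label{sec:fisher}

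We return to the family in which field dependence was observed in
\cite{BK}. The Morse theory of linear functions on Stiefel manifolds is
classical \cite{Fr,DV}, and we only need to keep track of the critical
values.

\begin{prop}
The Morse barcodes of a matrix von Mises--Fisher density on
$V_k(\R^n)$ or on $SO(n)$ are the same over all fields of
characteristic other than $2$.
\end{prop}

\begin{proof}
Let $J$ consist of the last $k$ columns of the identity matrix. By the
singular value decomposition, we may assume that
$F=-J\diag(\sigma_1,\dots,\sigma_k)$. In the case of $SO(n)$, this
change of coordinates identifies it with one of the two components of
$V_n(\R^n)$. Over any field, the bottleneck distance between the
barcodes of two tame functions is at most their uniform distance
\cite{CEH}. So we may also assume that $0<\sigma_1<\dots<\sigma_k$.

We use the standard cell structure on $V$ \cite[Chapter IV]{SE}. It has
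one cell for each subset $U=\{i_1>\dots>i_m\}$ of $[k]$. This cell
consists of the frames $r_1\cdots r_mJ$, where $r_l$ is the reflection
along a vector $v_l$ whose last nonzero coordinate has index $n-k+i_l$.
The cellular complex is $\Lambda(x_1,\dots,x_k)$, with
$\deg x_i=n-k+i-1$. The boundary is given by the Leibniz rule and
\[
\partial x_i=\bigl(1+(-1)^{\deg x_i}\bigr)x_{i-1},\qquad x_0=0 .
\]

Identify $X\in V$ with its graph $\{(Xv,v)\}\subset\R^n\oplus\R^k$.
These graphs are the $k$-planes isotropic for $|x|^2-|y|^2$. Let
$\hat A(x,y)=(Fy,F^tx)$. The flow $\exp(-\tau\hat A)$ preserves this
quadratic form, and $\tr F^tX=\tr\hat AP$, where $P$ is the orthogonal
projection onto the graph. As in Lemma~\ref{lem:cells}, this function
does not increase along the flow.

The positive eigenvalues of $\hat A$ are the $\sigma_i$, with
eigenvectors $(J\ee_i,-\ee_i)$. The coordinates of $(Xv,v)$ along them
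are proportional to $(J^tX-I)v$. Since $J^tX$ is a contraction, the
image of $J^tX-I$ is the orthogonal complement of its kernel, and this
kernel is $\ker(X-J)$. For $X$ in the cell of $U$, the image is
therefore spanned by the vectors $J^tv_l$, whose last nonzero
coordinates are indexed by $U$. So the backward limit of the graph
contains the eigenvector for $\sigma_i$ exactly when $i\in U$. Being
invariant and isotropic, it contains the eigenvector for $-\sigma_i$
for each remaining $i$. The limiting value of the function is thus
$2\sum_{i\in U}\sigma_i-\sum_i\sigma_i$.

By Lemma~\ref{lem:flow}, the barcodes are, up to translation, those of
$\Lambda(x_1,\dots,x_k)$ filtered by giving $x_i$ the weight
$2\sigma_i$. This complex is a tensor product of complexes on one or
two generators. With the differential $\frac12\partial$, each factor is
a filtered direct sum of complexes $\Z$ and $\Z\xrightarrow{1}\Z$. A
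tensor product of two such summands is again a filtered direct sum of
this kind. Hence the barcodes are the same whenever $2$ is invertible.
For $k=n$, the two components of $V$ correspond to the parity of $|U|$,
and the decomposition respects this parity.
\end{proof}

\begin{thebibliography}{CEH}

\bibitem[BM]{BM} J.-D.~Boissonnat and C.~Maria, \emph{Computing
persistent homology with various coefficient fields in a single pass},
J. Appl. Comput. Topol. \textbf{3} (2019).

\bibitem[BK]{BK} P.~Bubenik and P.~T.~Kim, \emph{A statistical approach
to persistent homology}, Homology Homotopy Appl. \textbf{9} (2007),
no.~2, 337--362.

\bibitem[CS]{CS} L.~Casian and R.~J.~Stanton, \emph{Schubert cells and
representation theory}, Invent. Math. \textbf{137} (1999).

\bibitem[Ch]{Ch} Y.~Chikuse, \emph{Statistics on Special Manifolds},
Lecture Notes in Statistics 174, Springer, 2003.

\bibitem[CEH]{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer,
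\emph{Stability of persistence diagrams}, Discrete Comput. Geom.
\textbf{37} (2007), 103--120.

\bibitem[CN]{CN} D.~Cook II and U.~Nagel, \emph{The weak Lefschetz
property, monomial ideals, and lozenges}, arXiv:0909.3509.

\bibitem[DV]{DV} I.~A.~Dynnikov and A.~P.~Veselov, \emph{Integrable
gradient flows and Morse theory}, St. Petersburg Math. J. \textbf{8}
(1997).

\bibitem[Eh]{Eh} C.~Ehresmann, \emph{Sur la topologie de certaines
vari\'et\'es alg\'ebriques r\'eelles}, J. Math. Pures Appl. \textbf{16}
(1937).

\bibitem[Fr]{Fr} T.~Frankel, \emph{Critical submanifolds of the
classical groups and Stiefel manifolds}, in: Differential and
Combinatorial Topology, Princeton University Press, 1965.

\bibitem[Ko]{Ko} R.~R.~Kocherlakota, \emph{Integral homology of real
flag manifolds and loop spaces of symmetric spaces}, Adv. Math.
\textbf{110} (1995).

\bibitem[LZ]{LZ} J.~Li and F.~Zanello, \emph{Monomial complete
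intersections, the weak Lefschetz property and plane partitions},
arXiv:1002.4400.

\bibitem[Ma]{Ma} \'A.~K.~Matszangosz, \emph{On the cohomology rings of
real flag manifolds: Schubert cycles}, arXiv:1910.11149.

\bibitem[MS]{MS} J.~W.~Milnor and J.~D.~Stasheff, \emph{Characteristic
Classes}, Annals of Mathematics Studies 76, Princeton University Press,
1974.

\bibitem[OY]{OY} I.~Obayashi and M.~Yoshiwaki, \emph{Field choice
problem in persistent homology}, arXiv:1911.11350.

\bibitem[PH]{PH} J.~A.~Perea and J.~Harer, \emph{Sliding windows and
persistence: an application of topological methods to signal analysis},
Found. Comput. Math. \textbf{15} (2015).

\bibitem[SE]{SE} N.~E.~Steenrod and D.~B.~A.~Epstein, \emph{Cohomology
Operations}, Annals of Mathematics Studies 50, Princeton University
Press, 1962.

\end{thebibliography}

\end{document}
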